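# A Sharp Computational Threshold for Geometric Reward Sharing in Production-Management Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Members of a hierarchy divide their time between producing and helping those below them, and they help because they receive a share of what is produced below. In the exponential productivity model of Nath and Narayanaswamy, with communication noise $0<\beta<1$ and no penalty for team size, individually chosen shares support the optimal output. Referral programs use a simpler rule, in which the share halves with each level. The designer then selects only one number, the rate, subject to a ceiling.

We determine how well this number can be chosen. There is a critical normalized rate $r^*(\beta)\in[3-2\beta,3)$. For a fixed ceiling of at most $r^*$, maximizing the equilibrium output has a fully polynomial approximation scheme. For any fixed larger ceiling, it is NP-hard to tell whether some rate gives a price of anarchy close to $1$ or every rate gives one of order $n$, the number of agents. The output can then also swing between these extremes $2^{\Omega(n/\log n)}$ times as the rate grows. For sufficiently small $\beta$, both negative results hold among the schemes that Nath and Narayanaswamy call stable.

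**Keywords:** Hierarchies; Geometric rewards; Nash equilibrium; Price of anarchy; Comparative statics; Hardness of approximation.

## 1 Introduction

A manager who is paid only for her own work has no reason to explain a task to anyone else. Nath and Narayanaswamy (2013) study how sharing rewards changes this. Their conclusions are encouraging when communication is good. In balanced hierarchies, suitable shares make the equilibrium output optimal, and a linear program finds these shares. They also observe that larger shares move agents toward management, while costlier management and better communication move them toward production. They leave open the complexity of finding the best stable scheme in a general hierarchy.

Their recipe sets a separate share for every pair of agents. Crowdsourcing and referral systems usually announce one rule for everybody. The best known is that of the winning team in the DARPA Red Balloon Challenge, where each recruiter on the chain above a finder received half as much as the person below her (Pickard et al., 2011). Nath and Narayanaswamy name this rule as an application of their model and warn that it can be too generous.

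We ask how far their conclusions extend to such a rule. The problem appears easy: the network is a tree, the equilibrium is unique and computable in one pass, and only one number has to be chosen. We show that it is easy up to a critical rate, and as hard to approximate as it could be immediately beyond that rate.

### 1.1 Overview of the Main Results

Throughout, the noise satisfies $0<\beta<1$, team size carries no penalty, and shares halve with each level.

Theorem 1 gives the threshold. If the ceiling on the rate is at most $r^*$, a nearly optimal rate can be found in polynomial time. Above $r^*$, the best approximation ratio is $\Theta(n)$ unless P = NP. A ratio of $n$ is already achieved by sharing nothing. The hard instances are unweighted trees of bounded degree with identical agents.

Theorem 2 shows that the same threshold governs comparative statics. Below it, the output has polynomial total variation in the rate. Above it, the output can alternate $2^{\Omega(n/\log n)}$ times between a constant and nearly its optimum, which is of order $n$.

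Theorem 3 replaces the ceiling by the stability constraint of Nath and Narayanaswamy. For small $\beta$, their design problem restricted to geometric schemes has the same hardness.

The reason is a fold in the equilibrium recursion. When a manager's incentive is strong, she produces nothing and passes part of that incentive upward. When it is weak, she produces, and her own output becomes an incentive for her superior. What she passes upward is therefore a V-shaped function of what she receives. Above $r^*$, a chain of agents can also stretch small differences. Stretching and folding together let a hierarchy extract bits from the rate and evaluate a formula on them.

The longer technical proofs are in the Appendices.

## 2 A Hierarchical Model with Geometric Rewards

A hierarchy is a rooted tree $T$ with $n$ agents, and $T_i$ denotes the subtree rooted at $i$. Agent $i$ chooses a production effort $x_i\in[0,1]$ and spends $1-x_i$ on communication. Her productivity is $p_i=\prod_k e^{-\beta x_k}$, the product being over her strict ancestors. Her payoff is

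$$
p_i\Big(x_i-\frac{x_i^2}{2}-b\,\frac{(1-x_i)^2}{2}\Big)+\sum_{j\in T_i\setminus\{i\}}h_{ij}\,p_jx_j ,
$$

where $b\ge0$ is the cost of communication and $h_{ij}\ge0$ is her share in the output of $j$. This is the exponential productivity model with team-size factor $\mu\equiv1$, as in Theorem 4 of Nath and Narayanaswamy. The social output is $SO(\mathbf x)=\sum_ip_ix_i$.

The *geometric scheme* with scale $t\ge 0$, and its *rate* $r$, are given by

$$
h_{ij}=t\,2^{-\operatorname{dist}(i,j)},\qquad r=\frac{\beta t}{1+b}.
$$

The shares held in any one agent's output sum to at most $t$. A ceiling $r\le\rho$ is therefore a budget constraint.

For $A\in[0,1]$, let $X(A)$ be the solution $x\in[0,1]$ of $(1-x)e^{\beta x}=A$. For $A\ge1$, put $X(A)=0$. The derivative of $(1-x)e^{\beta x}$ is $-(1-\beta+\beta x)e^{\beta x}$. Hence $X$ is smooth on $[0,1]$, and on that interval

$$
-\frac1{1-\beta}\le X'(A)\le-e^{-\beta},\qquad X'(1^-)=-\frac1{1-\beta},\qquad 1-A\le X(A)\le1-A+\beta. \tag{1}
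$$

Define

$$
\Psi_r(A)=rX(A)+Ae^{-\beta X(A)}=\begin{cases}1+(r-1)X(A),&A\le1,\\ A,&A\ge1.\end{cases}
$$

**Lemma 1 (Equilibrium).** *Every geometric scheme has a unique Nash equilibrium. It is computed from the leaves upward by*

$$
A_i=\frac12\sum_{c\text{ child of }i}y_c,\qquad x_i=X(A_i),\qquad y_i=\Psi_r(A_i). \tag{2}
$$

*Proof.* For an arbitrary profile put $y_i=r\sum_{j\in T_i}2^{-\operatorname{dist}(i,j)}(p_j/p_i)x_j$, and define $A_i$ as in (2). Then $y_i=rx_i+A_ie^{-\beta x_i}$, and $A_i$ depends only on the strict descendants of $i$. The indirect payoff of $i$ is $p_i(1+b)A_ie^{-\beta x_i}/\beta$. The derivative of her payoff in $x_i$ is thus

$$
p_i(1+b)e^{-\beta x_i}\big[(1-x_i)e^{\beta x_i}-A_i\big].
$$

The bracket is strictly decreasing, so $X(A_i)$ is her only best response, whatever her ancestors do. Induction from the leaves completes the proof. ∎

We call $y_i$ the *signal* of $i$. For a hierarchy $G$, we write $y_G(r)$ for the signal of its root and $W_G(r)$, or simply $W(r)$, for its equilibrium output. The price of anarchy is $\mathrm{PoA}(r)=\max_{\mathbf x}SO(\mathbf x)/W(r)$.

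**Fact 1.**

- (a) *If $r\ge1$, all signals are at least $1$. An agent with two or more children then has $x_i=0$ and $y_i=A_i$.*
- (b) *For every $r\ge0$, we have $1-x_i\le y_i\le A_i+rx_i$ and $y_i\le\max\{1,r,A_i\}$.*
- (c) *On a fixed interval $[0,\rho]$, the signals, efforts and output are $2^{O(n)}$-Lipschitz in $r$. For rational data they can be computed to within $2^{-k}$ in time polynomial in $k$ and the input length.*

Parts (a) and (b) follow from the two expressions for $\Psi_r$. Part (c) follows by induction, because $\Psi_r(A)$ is Lipschitz in both variables and $X$ can be evaluated by bisection.

### 2.1 Main Results

Given $\varepsilon>0$ and $K$, call a rate

- *good* if $W(r)\ge n/3$ and $\mathrm{PoA}(r)\le1+\varepsilon$;
- *bad* if $W(r)\le K$ and $\mathrm{PoA}(r)\ge n/(3K)$.

In the computational statements, $\beta$ and $\rho$ are fixed rationals and the input is the tree.

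**Theorem 1 (Critical Rate).** *For each $\beta\in(0,1)$ there is $r^*\in[3-2\beta,3)$ with the following properties.*

1. *If $\rho\le r^*$, a rate $r\le\rho$ with $W(r)\ge(1-\varepsilon)\max_{[0,\rho]}W$ can be found in time polynomial in $n$ and $1/\varepsilon$.*
2. *If $\rho>r^*$, there is $K=K(\beta,\rho)$ such that, for every fixed $\varepsilon>0$, it is NP-hard to distinguish hierarchies with a good rate in $[0,\rho]$ from those where every rate in $[0,\rho]$ is bad. This holds on trees of bounded degree.*

**Corollary 1 (Tightness).** *For $\rho>r^*$ there is $c>0$ such that, unless P = NP, no polynomial-time algorithm finds a rate in $[0,\rho]$ whose output is within a factor $cn$ of the best. The rate $0$ is within a factor $n$.*

*Proof.* Take $c=1/(3K+6)$. If a good rate exists, such an algorithm returns a rate with output at least $K+2$, which Fact 1(c) lets us recognize. The last claim follows from $W(0)\ge1$ and $SO\le n$. ∎

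**Theorem 2 (Oscillation).** *Let $\beta\in(0,1)$, and let $r^*$ be as in Theorem 1.*

1. *In every hierarchy, each effort is non-increasing in $r$ on $[0,1]$, and $W$ has total variation $O(n^3)$ on $[0,r^*]$.*
2. *For $\rho>r^*$ there is $K$ such that, for every $\varepsilon>0$, there are arbitrarily large hierarchies for which $[0,\rho]$ contains $2^{\Omega(n/\log n)}$ disjoint intervals, each holding a good rate and a bad rate.*

Following Nath and Narayanaswamy, call a scheme *stable* if $\sum_jh_{ij}\le(1+b)/\beta^2$ for every $i$. This is the second inequality in their Definition 2. The first holds at any equilibrium.

**Theorem 3 (Stable Schemes).** *There is an absolute constant $\beta_0>0$ such that, for each $\beta\in(0,\beta_0]$, the conclusions of Theorems 1(2) and 2(2) hold with $[0,\rho]$ replaced by the set of rates whose geometric scheme is stable. The same oscillation occurs, among stable schemes, when $b$ and a suitable $t$ are fixed and the noise varies in $[\beta/2,\beta]$.*

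The rate can be moved by changing either $t$ or $b$. So the monotonicity of efforts in the shares, in the cost and in the noise all fail in equilibrium. If each effort were monotone, the total variation of the output would be polynomial in $n$.

**A note on the assumptions.** The hardness comes from using one rule for everybody. Since $SO$ is convex in each coordinate, some optimal profile is $0/1$-valued, with all leaves producing. Give each non-producer the share $(1+b)/\beta$ in a nearest producing descendant, and give no other shares. This scheme is stable, and the calculation in Lemma 1 shows that it implements the optimum.

Some ceiling is also needed. Along any downward path, every profile satisfies

$$
\sum_kx_ke^{-\beta(x_1+\dots+x_{k-1})}\le e^\beta\int_0^\infty e^{-\beta s}\,ds\le e/\beta. \tag{3}
$$

At rate $2^n$ only the leaves produce, each with productivity $1$. Covering the tree by one path per leaf then gives $\mathrm{PoA}\le e/\beta$.

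## 3 Maximizing the Output below the Critical Rate

Let $r\ge1$, and follow a signal $y$ toward the root. An agent with one child applies

$$
F_r(y)=\Psi_r(y/2)=\begin{cases}1+(r-1)X(y/2),&y\le2,\\ y/2,&y\ge2.\end{cases}
$$

For $r>1$ this map is V-shaped, with minimum $F_r(2)=1$, and it has a fixed point in $(1,2)$. An agent with several children applies the *averaging step* $y\mapsto(y+c)/2$, where $c\ge1$ is the sum of her other children's signals. A *module* is a finite composition of $F_r$-steps and averaging steps, with arbitrary real constants $c\ge1$.

**Definition 1 (Amplifying Rate).** A rate $r>1$ is *amplifying* if there is a module $M$, with all constants greater than $1$, such that:

- $M(2)=2$;
- on input $2$, no $F_r$-step of $M$ receives the signal $2$;
- $|M'(2)|>1$.

We call $M$ an *amplifier*. The *critical rate* $r^*$ is the infimum of the amplifying rates.

The base point $2$ is only a convenience. Suppose $y\ge1$, $z>1$, $m\ge1$ and $2^{-m}(y-1)<z-1$. Then $m$ averaging steps with the constant

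$$
c=\frac{z-2^{-m}y}{1-2^{-m}}>1
$$

send $y$ to $z$ with slope $2^{-m}$. We call this module a *transport* from $y$ to $z$.

**Lemma 2 (Bounded Sensitivity).** *We have $3-2\beta\le r^*<3$. If $1\le r<r^*$, every module is $L$-Lipschitz on $[1,\infty)$, where $L=16/(1-\beta)^2$.*

The proof is in Appendix A.

*Proof of Theorems 1(1) and 2(1).* We use the bound $|\partial SO/\partial x_i|\le n$.

Let $r,r'\in[1,r^*)$. In (2), replace $\Psi_r$ by $\Psi_{r'}$ one agent at a time, treating children before parents. All signals remain at least $1$. Each replacement moves that agent's signal by at most $|r-r'|$. Her ancestors still use $r$, so by Lemma 2 each of their signals moves by at most $L|r-r'|$. In total, $y_i$ moves by at most $|T_i|L|r-r'|$, and $x_i$ by $O(n)|r-r'|$. Thus $W$ is $O(n^3)$-Lipschitz on $[1,r^*]$, the endpoint following by continuity. A grid of $O(n^3/\varepsilon)$ rates locates the maximum on any subinterval to within $\varepsilon$.

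For $r\le1$, the function $\Psi_r(A)$ is non-decreasing in both $r$ and $A$. So each $A_i$ is non-decreasing in $r$, and each $x_i$ is non-increasing. With $E(r)=\sum_ix_i$, we get

$$
|W(r)-W(r')|\le n\,|E(r)-E(r')|.
$$

The variation of $W$ on $[0,1]$ is therefore at most $n^2$.

Starting from $[0,\min\{1,\rho\}]$, halve an interval whenever $E$, computed to within $\varepsilon/(10n)$, drops by more than $\varepsilon/n$ across it. At each depth $O(n^2/\varepsilon)$ intervals are halved. By Fact 1(c), the process stops at depth $O(n+\log(1/\varepsilon))$. On each final interval, $W$ varies by at most $2\varepsilon$.

Evaluating $W$ at all grid points and endpoints gives additive error $O(\varepsilon)$. This suffices because $W(0)\ge1$. ∎

## 4 Hierarchies above the Critical Rate

Fix $\rho>r^*$ and an amplifying rate $\hat r\in(1,\rho)$. Constants in this section may depend on $\beta$, $\rho$ and $\hat r$. The construction uses finitely many fixed trees, so it is enough to prove that they exist.

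### 4.1 Stacks, Detectors and Gates

The *stack* $S_k(G_1,\dots,G_d)$ consists of a chain of $k$ new agents, with the hierarchies $G_1,\dots,G_d$ attached to the lowest of them. We abbreviate $S_1(G,G')$ to $G*G'$. For $r\ge1$, this operation averages the two signals.

**Lemma 3 (Stacks).** *Let $r\in[0,\rho]$ and $Y=\sum_jy_{G_j}(r)$.*

- (a) *If $Y\ge2^k$, no new agent produces, and the stack has signal $Y/2^k$.*
- (b) *If $Y\le(1-\theta)2^k$, the new agents have total effort at least $\theta/(\rho+1)$.*
- (c) *The signal of the stack is at most $\max\{\rho,Y/2^k\}$.*

*Proof.* Parts (a) and (c) follow by induction along the chain, from (2) and Fact 1(b) respectively. If the new agents have total effort $s$, Fact 1(b) places the top signal between $1-s$ and $Y/2^k+\rho s$. This gives (b). ∎

Our gates will work only at rates close to $\hat r$. The next lemma lets a hierarchy recognize all other rates.

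**Lemma 4 (Detectors).** *There are a finite set $\mathcal G$ of hierarchies and an open interval $U$, with $\hat r\in U\subset(1,\rho)$, such that the following holds. For every compact interval $J'\subset U$ and every $r\in[0,\rho]\setminus J'$, some $G\in\mathcal G$ has $y_G(r)<\min_{J'}y_G$.*

A *gate* is a hierarchy with a marked leaf, called its *slot*, which can be replaced by another hierarchy. Write $\langle u\rangle=\min\{\max\{u,0\},1\}$ and $g=(\hat r-1)/(1-\beta)$. Lemma 2 gives $g\ge2$. We need gates for four functions:

$$
\nu(u)=\langle2-16u\rangle,\qquad \lambda_1(u)=\langle10u-5\rangle,\qquad\lambda_0(u)=\langle5-10u\rangle,
$$

$$
\tau(u)=\big\langle5\max\{u-0.6,\ g(0.4-u)\}\big\rangle .
$$

The function $\nu$ negates, and $\lambda_1$ and $\lambda_0$ read a bit. The function $\tau$ stretches and folds, since $\tau(0.4)=\tau(0.6)=0$ and $\tau(0.2)=\tau(0.8)=1$. We write $\varphi[G]$ for the gate of $\varphi$ with $G$ in its slot. Put $\eta=1/20$.

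**Lemma 5 (Gates).** *There are constants $\delta\in(0,1/3)$ and $C\ge\rho$, compact intervals $J'\subset\operatorname{int}J$ and $J\subset U$, a hierarchy $Z_1$, and a gate for each $\varphi\in\{\nu,\lambda_0,\lambda_1,\tau\}$ with the following properties. Call $u_G=(y_G-2)/\delta$ the value of $G$.*

- (a) *On $J$ we have $|u_{Z_1}|<3$. The value of $Z_1$ is below $0.2$ at one end of $J'$ and above $0.8$ at the other.*
- (b) *If $r\in J$ and the slot carries the signal $2+\delta u$ with $|u|\le3$, the value of the gate lies strictly between $\varphi(u)-\eta$ and $2\varphi(u)+\eta$.*
- (c) *For every $r\in[0,\rho]$ we have $y_{Z_1}(r)\le C$. If $y_G(r)\le C$, then $y_{\varphi[G]}(r)\le C$, and the ancestors of the slot have total effort at least $1/(2\rho+2)$.*

The next lemma turns a small difference in one signal into a large difference in output.

**Lemma 6 (Switch).** *For every $K_0$ there is $K$ with the following property. Fix $\varepsilon>0$, and let $G$ have at least two agents and satisfy $y_G\le C$ and $W_G\le K_0$ on $[0,\rho]$. Then one can build in polynomial time a hierarchy $T(G)$, containing $G$ and having $O(|G|\log|G|)$ agents, in which a rate $r\in[0,\rho]$ is*

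- *good, if $r\in J'$ and $u_G(r)\ge1-\eta$;*
- *bad, if $r\notin J$ or $u_G(r)\le\eta$.*

*Outside the copies of $G$, degrees are bounded.*

Lemmas 4–6 are proved in Appendix B.

### 4.2 Reading an Assignment from the Rate

Define $Z_{i+1}=\tau[Z_i]$, so that $Z_i$ has $O(i)$ agents. Let $I_0=[0.2,0.4]$ and $I_1=[0.6,0.8]$.

**Lemma 7 (Every Assignment Occurs).** *For each nonempty binary word $\sigma=\sigma_1\dots\sigma_v$ there is a compact interval $J_\sigma\subset J'$ that $u_{Z_v}$ maps onto $I_{\sigma_v}$. Extending the word gives a subinterval. In particular, $u_{Z_i}\in I_{\sigma_i}$ on $J_\sigma$ for all $i\le v$, and different words of equal length have disjoint intervals.*

*Proof.* If the range of a continuous function on a compact interval contains a compact interval $I$, then some compact subinterval is mapped exactly onto $I$. Lemma 5(a) therefore settles the case $v=1$.

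On $J_\sigma$, the value of $Z_v$ attains both endpoints of $I_{\sigma_v}$, where $\tau$ equals $0$ and $1$. By Lemma 5(b), the value of $Z_{v+1}$ is below $\eta$ at one point of $J_\sigma$ and above $1-\eta$ at another. Its range thus contains both $I_0$ and $I_1$. ∎

*Proof of Theorem 1(2).* We reduce from 3-SAT. Take a formula with variables $z_1,\dots,z_v$ and $m$ clauses of three literals each. Represent $z_i$ by $\lambda_1[Z_i]$ and $\neg z_i$ by $\lambda_0[Z_i]$, using a fresh copy for every occurrence. If the literals of clause $j$ are represented by $L_1,L_2,L_3$, put

$$
Q_j=\nu\big[(L_1*L_2)*L_3\big].
$$

Combine the clauses by

$$
G_1=\nu[Q_1],\qquad G_j=\nu\big[\nu[G_{j-1}]*Q_j\big].
$$

The hierarchy $G=G_m$ has bounded degree and $O(vm)$ agents.

*Lemma 6 applies to $G$.* Let $r\in[0,\rho]$. Lemmas 3(c) and 5(c) show that every hierarchy just named has signal at most $C$. Put $q=e^{-\beta/(2\rho+2)}<1$. Every use of a gate or of $*$ then satisfies

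$$
W_{\varphi[H]}\le O(1)+qW_H,\qquad W_{H*H'}\le1+W_H+W_{H'}.
$$

So the outputs of the $Z_i$, and hence of the $Q_j$, are bounded by a constant. It follows that $W_{G_j}\le O(1)+qW_{G_{j-1}}$. Thus $W_G\le K_0$, with $K_0$ independent of the formula. The reduction outputs $T(G)$.

For $r\in J$, induction shows that every gate receives a value in $[-3,3]$ and returns one in $(-\eta,2+\eta)$. Call a value *low* if it is at most $\eta$, and *high* if it is at least $1-\eta$. The gate $\nu$ turns low values into high ones, and values of at least $1/8$ into low ones.

*Case 1: the formula has a satisfying assignment $\sigma$.* Take $r\in J_\sigma$. Every true literal is high. The top gate of each $Q_j$ receives at least $1/4-\eta>1/8$, so every $Q_j$ is low. By induction every $G_j$ is high. Hence $r$ is good.

*Case 2: the formula is unsatisfiable.* Rates outside $J$ are bad by Lemma 6. For $r\in J$, declare $z_i$ true when $u_{Z_i}(r)\ge1/2$. Every false literal is then low. Some clause $j$ has three false literals, so $Q_j$ is high and $G_j$ is low. Whenever $G_i$ is low, $\nu[G_i]$ is high, and so $G_{i+1}$ is low. Hence $G$ is low and $r$ is bad. ∎

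By Fact 1(c), the interval $J_\sigma$ has length at least $2^{-O(v)}$. The good rate can therefore be taken to be a rational with $O(v)$ bits.

*Proof of Theorem 2(2).* Take $G=\lambda_1[Z_v]$, which meets the hypotheses of Lemma 6 as above. Then $T(G)$ has $v\le n=O(v\log v)$ agents. For each word $\sigma$ of length $v-1$, the rates in $J_{\sigma1}$ are good and those in $J_{\sigma0}$ are bad. The $2^{v-1}$ intervals $J_\sigma$ are disjoint, and $v=\Omega(n/\log n)$. ∎

Theorem 3 follows by making this construction uniform as $\beta\to0$. The details are in Appendix C.

## 5 Related Work

The model, the stability constraint and the design question are due to Nath and Narayanaswamy (2013). Recursion (2) is their equilibrium equation specialized to geometric shares. The closest later work that we know is by Kandhway and Kotnis (2016), who show that geometric rewards cause free riding in referral trees. Their effort recursion has the form that ours takes at $\beta=0$. Neither paper gives a complexity bound for choosing the rate. Emek et al. (2011) study geometric mechanisms axiomatically.

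Hardness with a single contract parameter is known in other settings. Dütting et al. (2021) prove it for an agent who selects a subset of actions, and Ezra et al. (2024) prove inapproximability in that model. There the agent herself faces a combinatorial problem, whereas each of our agents solves one monotone scalar equation. Ohayon et al. (2026) obtain nearly linear inapproximability for incentives with spillovers, with a vector of design parameters. Brustle et al. (2026) bound the loss from anonymous contracts.

Several of our tools are borrowed. Lemma 7 is the interval covering argument of Li and Yorke (1975), applied to a parameter. Telgarsky (2016) uses repeated folding to obtain exponentially many oscillations. Magnifying a nonlinear map until it looks linear is standard in the study of narrow neural networks (Kidger and Lyons, 2020). Gates that tolerate undecided values appear in Deligkas et al. (2022). The dichotomy resembles that for the hard-core model (Weitz, 2006; Sly, 2010), where the behavior of a recursion on trees also marks the limit of efficient approximation.

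## 6 Summary and Future Work

For $0<\beta<1$, with no team-size penalty and shares that halve at each level, one critical rate separates two behaviors. Below it, the output has polynomial variation and can be optimized efficiently. Above it, unless P = NP, no efficient method improves on the worst-case guarantee of sharing nothing by more than a constant factor. The hard regime requires generous shares: the original Red Balloon rule has $t=1$ and lies in the monotone range $r<1$.

We have characterized $r^*$ and located it within $2\beta$, but we have no closed form for it and no numerical value for $\beta_0$. Decay factors other than $1/2$ remain open. So does the range $\beta\ge1$, where best responses need not be Lipschitz.

# Appendices

## A Proofs for Rates below the Threshold

### A.1 Proof of Lemma 2

*Lower bound on $r^*$.* Call an $F_r$-step *active* if its input is below $2$. By (1), an active step has slope at most $(r-1)/(2-2\beta)$ in absolute value. All other steps have slope $1/2$. For $1\le r\le3-2\beta$, every module is therefore $1$-Lipschitz, so $r^*\ge3-2\beta$.

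*Upper bound on $r^*$.* At $r=3$, write the fixed point of $F_3$ in $(1,2)$ as $p=1+2x$, where $x=X(p/2)<1/2$. Then

$$
|F_3'(p)|=\frac1{(1-\beta(1-x))e^{\beta x}}\ge e^{\beta(1-2x)}>1.
$$

By continuity, the slope at the fixed point still exceeds $1$ in absolute value for $r$ slightly below $3$. Transport $2$ to the fixed point, apply $F_r$ sufficiently often, and transport back. This is an amplifier, so $r^*<3$.

*The Lipschitz bound.* It remains to treat $3-2\beta<r<r^*$. By continuity in the constants, we may assume that all constants of the module $M$ exceed $1$. Each step is at most two-to-one. So, for all but finitely many inputs $y$, no $F_r$-step receives $2$. It suffices to bound $|M'(y)|$ at these inputs, and we may assume that some step is active.

Delete all steps before the first active one and after the last. This does not decrease the absolute slope. If the first active step has input below $3/2$, delete it too. Its slope is at most $1/(1-\beta)$ in absolute value, and by (1) its output is at least $1+(r-1)/4\ge1+(1-\beta)/2$.

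The remaining module, possibly empty, sends some $y_0\ge1+(1-\beta)/2$ to some $y_1\le3$, with absolute slope at least $(1-\beta)|M'(y)|$. There is a transport from $2$ to $y_0$ of slope at least $(1-\beta)/4$, and one from $y_1$ to $2$ of slope $1/4$. The composition of the three fixes $2$ and has absolute slope at least $(1-\beta)^2|M'(y)|/16$. Since $r$ is not amplifying, this is at most $1$. ∎

## B Proofs for Rates above the Threshold

### B.1 Proof of Lemma 4

*A decreasing signal.* Let $D$ be a stack of height $k\ge2$ on $d$ leaves, where $a=d/2^k$ is such that $a\hat r$ is slightly below $1$. Near $\hat r$ we have $y_D(r)=1+(r-1)X(ar)$. Its derivative at $\hat r$ is

$$
X(a\hat r)+(\hat r-1)aX'(a\hat r).
$$

By (1), this is negative when $a\hat r$ is close enough to $1$. So $y_D$ is strictly decreasing on some interval $[\hat r-\zeta,\hat r+\zeta]\subset(1,\rho)$. For later use, Lemma 3(c) gives $y_D\le\rho$ on $[0,\rho]$.

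*Separating a larger rate.* We claim that for each $r'>\hat r$, some hierarchy has a larger signal at $\hat r$ than at $r'$.

Let $B_k$ be the stack of height $k$ on $d_k=\lceil2^k/r'\rceil$ leaves. Its signal at $r'$ tends to $1$ as $k\to\infty$. If no $B_k$ proves the claim, its signal at $\hat r$ also tends to $1$, by Fact 1(a).

Now form the stack of height $k$ on $d_k$ leaves and $2^k$ copies of $B_k$. Its signal at a rate $r\ge1$ is $y_{B_k}(r)+d_kr/2^k$. This tends to $2$ at $r'$ and to $1+\hat r/r'<2$ at $\hat r$. With one more agent on top, the limits become $F_{r'}(2)=1$ and $F_{\hat r}(1+\hat r/r')>1$. This proves the claim.

*Conclusion.* By compactness, there are finitely many hierarchies $G$ and a number $\theta>0$ such that

$$
\max_G\big(y_G(\hat r)-y_G(r)\big)\ge2\theta\qquad\text{for all }r\in[\hat r+\zeta,\rho].
$$

Choose an open interval $U\subset(\hat r-\zeta,\hat r+\zeta)$ around $\hat r$ on which each of them has $y_G>y_G(\hat r)-\theta$. Let $\mathcal G$ consist of these hierarchies, $D$, and a single agent.

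A single agent has signal $r$, so she handles all rates below $J'$. The hierarchy $D$ handles the rates above $J'$ up to $\hat r+\zeta$. The other members handle the rest. ∎

### B.2 Proof of Lemma 5

We first use modules with real constants at the rate $\hat r$. We then let the rate vary, and finally replace the constants by trees.

**Step 1: small signals.** Consider a module $M_\delta$ with a fixed sequence of steps, whose constants have the form $c+\delta c'$ with *base constant* $c>1$. It *realizes* a continuous function $\psi:\mathbb R\to\mathbb R$ if

$$
\frac{M_\delta(2+\delta u)-2}{\delta}\longrightarrow\psi(u)
$$

locally uniformly as $\delta\downarrow0$. Composing modules composes the functions they realize. We have the following basic modules.

| Module | Function realized |
|---|---|
| Average with $2+2\delta w$, for any real $w$ | $u/2+w$ |
| The amplifier, applied twice | $\gamma u$ with $\gamma>1$ |
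| Transport to $3/2$, apply $F_{\hat r}$, transport to $2$ | A negative multiple of $u$ |
| Apply $F_{\hat r}$, then average with $3$ | $\frac14\max\{u,-gu\}$, by (1) |
| Transport to the fixed point of $F_{\hat r}$, apply $F_{\hat r}$ an even number $k_0$ of times, transport to $2$ | A positive multiple of $u$ |

Also fix a transport from $y_D(\hat r)$ to $2$, where $D$ is the hierarchy of Appendix B.1. All these modules together use finitely many base constants, none of which depends on $k_0$. Let $c_{\max}$ be the largest. Put $C=\rho(c_{\max}+1)$, and choose an even $k_0$ with $2^{k_0}\ge2C$.

**Step 2: the four functions.** Call $\psi$ *attainable* if for every $\alpha>0$ there is $\alpha'>0$ such that $u\mapsto\alpha'\psi(u/\alpha)$ is realized by a composition of basic modules. Attainable functions are closed under composition. By the table, they include every nonconstant affine map and $\max\{u,-gu\}$. Hence they include

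$$
f_w(u)=\max\{u,\ w+(w-u)/g\}.
$$

For $w<0$, this map fixes $[w,\infty)$ and sends $[2w,w]$ into $[w,0]$. Applying it successively with $w=-R/2,-R/4,\dots,-R/2^k$ approximates $u^+=\max\{u,0\}$ to within $R/2^k$ on $[-R,\infty)$.

Locally uniform limits of attainable functions are also closed under composition. They therefore include $\langle u\rangle=1-(1-u^+)^+$, and so $\nu$, $\lambda_0$ and $\lambda_1$. They include $\tau$ as well, since the expression inside its brackets is $\max\{u,-gu\}$ up to affine changes of input and output.

For each of these four functions $\varphi$, choose an attainable $\psi$ within $\eta/8$ of $\varphi$ on $[-3,3]$. Take a module realizing a positive multiple of $\psi$, and append the last module in the table. Then append amplifiers and halvings until the realized function is $\kappa\psi$ with $1\le\kappa\le2$. For all small $\delta$, the normalized output is within $\eta/2$ of $\kappa\varphi$ on $[-3,3]$.

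**Step 3: varying the rate.** At rate $r$, use $F_r$ and multiply every averaging constant by $r/\hat r$. The four modules have a fixed number of Lipschitz steps. Their outputs are thus $\Lambda$-Lipschitz in $r$, for some $\Lambda>0$ that does not depend on the input or on the small number $\delta$.

We need a signal that responds to $r$ much faster than this. Consider the signal $2r/\hat r$, and the signal obtained by feeding $y_D(r)$ to its transport. The latter has the form

$$
2^{-m}y_D(r)+\big(2-2^{-m}y_D(\hat r)\big)\,r/\hat r .
$$

Both equal $2$ at $\hat r$, and the second has a strictly smaller derivative there. Pass each through $2k$ copies of the amplifier, which is smooth in $(y,r)$ near $(2,\hat r)$. The difference of their derivatives is multiplied by $\gamma^k$. For large $k$, one of the two resulting functions, call it $s$, has

$$
s(\hat r)=2,\qquad \Gamma:=|s'(\hat r)|\ge8\Lambda/\eta .
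$$

This function does not depend on $\delta$. Set

$$
J'=\hat r+\frac\delta\Gamma[-1,1],\qquad J=\hat r+\frac\delta\Gamma[-2,2].
$$

We have $s(\hat r+\delta w/\Gamma)=2\pm\delta w+o(\delta)$ uniformly for $|w|\le2$. So, for small $\delta$, we get $J\subset U$, and $s$ satisfies the inequalities in (a). Moving from $\hat r$ to any rate in $J$ changes the normalized output of each of the four modules by at most $2\Lambda/\Gamma\le\eta/4$. That output is therefore within $3\eta/4$ of $\kappa\varphi$.

**Step 4: replacing constants by trees.** Fix $\delta$ small enough for the above, and also so that every constant $c$ in use satisfies $c\le c_{\max}+1/2$ and $cr/\hat r\ge1$ on $J$.

The stack of height $k$ on $\lceil2^kc/\hat r\rceil$ leaves has a signal that converges to $cr/\hat r$ uniformly on $J$, by Lemma 3(a). By Lemma 3(c), its signal is at most $C$ throughout $[0,\rho]$.

Implement each $F_r$-step by an agent with one child. Implement each averaging step by an agent whose second child is such a stack. This turns the four modules into gates. It also turns $s$ into a hierarchy $Z_1$, with either $D$ or the stack for $c=2$ at the bottom. For large $k$, the additional normalized errors are below $\eta/4$ and the strict inequalities in (a) are preserved. Since $\varphi\le\kappa\varphi\le2\varphi$, part (b) follows.

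For (c), every agent that implements a step has at most two children. By Fact 1(b), the bound $C$ is thus preserved from step to step, at every rate in $[0,\rho]$. Each gate contains, above its slot, $k_0$ consecutive agents with one child. Their input is at most $C\le2^{k_0}/2$. Lemma 3(b) gives them total effort at least $1/(2\rho+2)$. ∎

### B.3 Proof of Lemma 6

**Thresholds.** The set $[0,\rho]\setminus\operatorname{int}J$ is compact and disjoint from $J'$. By Lemma 4, we can choose numbers

$$
1/2<\alpha_H<\alpha_H'<\min_{J'}y_H\qquad(H\in\mathcal G)
$$

so that each rate in this set has $y_H(r)<\alpha_H$ for some $H\in\mathcal G$. For the given hierarchy $G$, put $\alpha_G=2+\delta/3$ and $\alpha_G'=2+2\delta/3$. Let $C_1\ge C$ strictly exceed the root signals of all members of $\mathcal G$ on $[0,\rho]$, and put $C_2=2C_1+1$.

**Tests.** For each $H\in\mathcal G$, and for $H=G$, choose $k$ so large that $d=\lceil2^k/\alpha_H'\rceil$ satisfies

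$$
C_2+d\alpha_H<2^k.
$$

These integers do not depend on the structure of $G$. The *$H$-test* applied to a hierarchy $B$ is the stack $S_k(B,H,\dots,H)$ with $d$ copies of $H$. If $y_B\le C_2$, Lemma 3 gives three conclusions.

- The new signal is at most $C_2$, because $C_2<2^k$ and $d\le2^{k+1}$.
- If $y_H\ge\alpha_H'$, no new agent of the stack produces.
- If $y_H\le\alpha_H$, the new agents have total effort at least a positive constant.

**Construction.** Start from a caterpillar with $N$ leaves. This is a binary tree whose $N-1$ internal agents form a path and have two children each. Its signal is at most $\rho$. A *round* applies every test once, one above another. Apply $\lceil c_0\log N\rceil$ rounds, where $c_0$ is a large constant, and call the result $T(G)$.

The number $N'$ of agents outside the caterpillar is $O(|G|\log N)$. We can choose $N=O(|G|\log|G|)$ so that

$$
N'+e/\beta\le\min\{\varepsilon,1\}\,N.
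$$

Then $n\le3N$. Letting only the leaves produce gives output at least $N$. By (3), no profile gives more than $N+e/\beta+N'\le(1+\varepsilon)N$.

**Good rates.** If $r\in J'$ and $u_G(r)\ge1-\eta$, then $y_H\ge\alpha_H'$ in every test. Together with Fact 1(a), this shows that no ancestor of the $N$ leaves produces. So $W(r)\ge N$, and $r$ is good.

**Bad rates.** If $r\notin J$ or $u_G(r)\le\eta$, each round contains a test with $y_H\le\alpha_H$. The round therefore multiplies the output from below by at most a constant $q'<1$. It adds only a constant, because $W_G\le K_0$ and its other parts have bounded size. Hence

$$
W(r)\le\frac{O(1)}{1-q'}+2N(q')^{c_0\log N}\le K
$$

for suitable $c_0$ and $K$, neither of which depends on $\varepsilon$. The optimum is at least $N\ge n/3$, so $r$ is bad. ∎

## C Proofs for Stable Schemes

### C.1 Proof of Theorem 3

**One set of trees for all small $\beta$.** Recursion (2) makes sense at $\beta=0$, with $X(A)=(1-A)^+$. There $F_4(y)=4-3y/2$ on $[1,2]$, with fixed point $8/5$ and slope $-3/2$. So $\hat r=4$ is amplifying, and $g=3$.

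Lemmas 3–5 and the choice of tests in Appendix B.3 use only this recursion. Carry them out at $\beta=0$ with $\rho=12$, taking $J\subset(3,5)$.

Parts (a) and (b) of Lemma 5, and the conditions on $\alpha_H$, $\alpha_H'$ and $C_1$, are finitely many strict inequalities between continuous functions on compact sets. By (1), the function $X$ converges uniformly to $(1-A)^+$ as $\beta\to0$. The same trees and constants thus satisfy these conditions for all $\beta\in[0,\beta_0]$, for some absolute $\beta_0>0$. Lemma 5(c) uses only Fact 1(b) and Lemma 3, which hold for every such $\beta$. The rest of Section 4 and of Appendix B.3 now applies to each $\beta\in(0,\beta_0]$.

**Total shares.** Put $R_i=\sum_{j\in T_i\setminus\{i\}}2^{-\operatorname{dist}(i,j)}$. The rate $r$ is stable exactly when $r\max_iR_i\le1/\beta$. We have

$$
R_i=\frac12\sum_{c\text{ child of }i}(1+R_c).
$$

Consider an upward path starting at an agent $o$. Suppose that, at each later agent, the children off the path have $\sum_c(1+R_c)\le\Sigma$. By induction, $R_i\le\max\{R_o,1+\Sigma\}$ along the path.

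Apply this first to the path through $Z_1,Z_2,\dots$, whose side trees are fixed. Each $Q_j$ adds a bounded number of agents to three such hierarchies. Apply it next to the path through $G_1,G_2,\dots$. Finally apply it to the path from a deepest leaf $o$ of the caterpillar to the root. We obtain $\max_iR_i\le\max\{R_o,R_0\}$ for an absolute constant $R_0$.

Decrease $\beta_0$ so that $\ell=\lfloor1/(6\beta)\rfloor\ge\max\{R_0,1\}$ for all $\beta\le\beta_0$. Replace $o$ by a complete binary tree of height $\ell$. Its root has $R_o=\ell$ and its other agents have smaller sums, so now $\max_iR_i=\ell$.

The new subtree has constant size for fixed $\beta$, and signal at most $\rho$. For $r\ge1$, only its leaves produce. Counting its agents in $N'$ therefore leaves the proof of Lemma 6 unchanged.

The stable rates now form the interval $[0,1/(\beta\ell)]$, and

$$
J'\subset[0,6]\subset[0,1/(\beta\ell)]\subset[0,12].
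$$

All the intervals $J_\sigma$ thus consist of stable rates, and the unsatisfiable case covers every stable rate. This proves the hardness and the oscillation in $r$.

**Varying the noise.** Fix $b$ and put $t=6(1+b)/\beta$. As the noise ranges over $[\beta/2,\beta]$, the rate ranges over $[3,6]$ and the scheme remains stable. The gate and test inequalities hold throughout this range, and the constants in the output bounds can be chosen uniformly on it. Lemma 7 uses only these inequalities and continuity in the parameter. The proof of Theorem 2(2) therefore applies with the noise as the parameter. ∎
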